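\documentclass{article}

\usepackage[dvipsnames]{xcolor}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}[1]{\E\left[#1\right]}
\newcommand{\Eb}[2]{\E_{#1}\left[#2\right]}
\newcommand{\kl}[2]{D_{\mathrm{KL}}\left[#1 \,\middle\|\, #2\right]}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\grad}{\nabla_{\theta}}
\newcommand{\piref}{\overline{\pi}}
\newcommand{\pith}{\pi_{\theta}}
\newcommand{\qth}{q_{\theta}}
\newcommand{\vth}{v_{\theta}}
\newcommand{\Qth}{Q_{\theta}}
\newcommand{\Vth}{V_{\theta}}
\newcommand{\Kth}{K_{\theta}}
\newcommand{\etath}{\eta_{\theta}}
\newcommand{\rhoth}{\rho_{\theta}}
\newcommand{\titleQ}{\texorpdfstring{$Q$}{Q}}
\newcommand{\why}[1]{&\qquad\text{\color{RoyalPurple}#1}\nonumber\\}

\begin{document}

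\begin{center}
{\Large\textbf{Policy Gradients and Soft $Q$-Learning:\\[0.3em]
Equivalence in One Differentiation}}\\
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Soft $Q$-learning fits action values by regression, while policy gradient methods climb an entropy-regularized return.
Schulman, Chen, and Abbeel showed that the two make the same expected update: on-policy, the gradient of the $n$-step soft $Q$-learning loss is a policy gradient term plus the gradient of a value function error.
We give a simpler proof.
The definition of the regularized return can be rearranged into a scalar equation whose derivative is the equivalence itself.
The argument needs no formula for the gradient of the KL divergence, no baseline identity, and no expansion into cross terms.
It covers every parameterization of the $Q$-function, every backup length, stochastic dynamics, and both discrete and continuous actions.
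\end{abstract}

\section{Introduction}

A $Q$-function and a temperature $\tau$ determine both an actor and a critic: the softmax of $Q$ is a policy, and its log-sum-exp is a state-value function.
A regression step on $Q$ therefore moves both.
The main result of \citet[Section 4]{schulman2017} says exactly how they move.
When actions are drawn from the current softmax policy,
\[
\text{soft $Q$-learning gradient}
= -\tau\cdot(\text{policy gradient}) + \text{value error gradient}.
\]

Their proof substitutes $Q=V+\tau\log(\pi/\piref)$, where $\piref$ is a reference policy, into both factors of the regression gradient and multiplies out, which gives six terms.
One vanishes because the score $\grad\log\pi$ has mean zero, two cancel in expectation, and one is recognized from a separately derived formula for the gradient of the KL divergence.
The related derivations in \Cref{sec:related} rely on a formula of this kind as well.

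These steps can all be avoided by clearing the denominator of the softmax.
An action with value $q$ and target $y$ then contributes $e^{q/\tau}(q-y)\grad q$ to the regression gradient, and this is the exact gradient of $\tau e^{q/\tau}(q-y-\tau)$.
The sum of these antiderivatives over actions has a closed form.
So we sum first and differentiate afterwards, and the product rule returns the actor term and the critic term.

\Cref{sec:bandit} does this for a bandit, in three lines.
\Cref{sec:mdp} defines the gradients to be compared in a Markov decision process (MDP), and \Cref{sec:main} obtains the full result by conditioning on a state.
No outside result is used beyond calculus.
We do not revisit the separate discussion of natural gradients in \citet{schulman2017}, or their experiments.

\section{The Bandit Case}\label{sec:bandit}

Fix a temperature $\tau>0$ and a reference distribution $\piref$ on a discrete or continuous set of actions.
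Action $a$ yields a random reward $r\sim P(\cdot\mid a)$, where $P$ does not depend on the parameter vector $\theta$.
Given action values $\qth(a)$, differentiable in $\theta$, define
\begin{alignat}{2}
\vth &= \tau\log\Eb{a\sim\piref}{e^{\qth(a)/\tau}},
&\qquad \pith(a) &= \piref(a)\,e^{(\qth(a)-\vth)/\tau}, \label{eq:boltz}\\
\Kth &= \Eb{a\sim\pith}{\log\tfrac{\pith(a)}{\piref(a)}},
&\qquad \etath &= \Eb{a\sim\pith,r}{r}-\tau\Kth. \label{eq:eta}
\end{alignat}
These are the soft value, the Boltzmann policy, its KL divergence from $\piref$, and its regularized return.
We assume that the three integrals appearing here are finite and can be differentiated under the integral sign.
This is automatic for finitely many actions with integrable rewards.

Since $\tau\log(\pith/\piref)=\qth-\vth$, the definition of $\etath$ says that, for all $\theta$,
\begin{align}
&\Eb{a\sim\pith,r}{\qth(a)-r}=\vth-\etath \label{eq:start}\\
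\why{subtract $\tau$, then multiply by $e^{\vth/\tau}$, noting that $e^{\vth/\tau}\pith=e^{\qth/\tau}\piref$:}
&\Eb{a\sim\piref,r}{e^{\qth(a)/\tau}\,(\qth(a)-r-\tau)}
 = e^{\vth/\tau}\,(\vth-\etath-\tau) \label{eq:key}\\
\why{apply $\tau\grad$, then divide by $e^{\vth/\tau}$:}
&\underbrace{\Eb{a\sim\pith,r}{(\qth(a)-r)\,\grad\qth(a)}}_{\text{regression gradient}}
 = \underbrace{(\vth-\etath)\,\grad\vth}_{\text{value error gradient}}
 -\;\tau\underbrace{\grad\etath}_{\text{policy gradient}}. \label{eq:bandit}
\end{align}
The last step is the product rule,
\[
\tau\grad\big[e^{x/\tau}(x-z-\tau)\big]=e^{x/\tau}\big[(x-z)\grad x-\tau\grad z\big],
\]
with $(x,z)=(\qth(a),r)$ on the left of \Cref{eq:key} and $(x,z)=(\vth,\etath)$ on the right.
\Cref{eq:bandit} is the equivalence for bandits.

With infinitely many actions, moving $\grad$ inside the expectation in \Cref{eq:key} requires no further assumption.
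Writing $\rhoth=\pith/\piref$, the integrand is
\[
(\vth-\tau)\cdot e^{\qth/\tau}
\;+\;\tau e^{\vth/\tau}\cdot\rhoth\log\rhoth
\;-\;e^{\vth/\tau}\cdot\rhoth\, r .
\]
This is a combination of the three integrands in \Cref{eq:boltz,eq:eta}, taken with respect to $\piref$, and its coefficients are differentiable functions of $\theta$ alone.

\section{Entropy-Regularized MDPs}\label{sec:mdp}

The definitions below are those of \citet{schulman2017}.
We write $\theta_0$ for the current parameter, so that it is visible which quantities are held fixed under differentiation.
All gradients from here on are evaluated at $\theta=\theta_0$.

\subsection{Value Function and Boltzmann Policy}

Let $\Qth(s,a)$ be any parameterized function that is differentiable at $\theta_0$, and let $\piref(a\mid s)$ be a reference policy.
As in the bandit case, put
\begin{align}
\Vth(s)&=\tau\log\Eb{a\sim\piref(\cdot\mid s)}{e^{\Qth(s,a)/\tau}},\\
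\pith(a\mid s)&=\piref(a\mid s)\,e^{(\Qth(s,a)-\Vth(s))/\tau},\\
\Kth(s)&=\kl{\pith(\cdot\mid s)}{\piref(\cdot\mid s)}.
\end{align}
A sample consists of a time and state $(t,s_t)$, drawn from any fixed distribution, together with the trajectory obtained by running $\pi_{\theta_0}$ from $s_t$.
Rewards and transitions may be random.
An expectation $\E$ without a subscript refers to this sample.

\subsection{Soft \titleQ-Learning}

For a discount $\gamma\in[0,1]$ and a backup length $n\ge1$, the Bellman errors and the advantage estimate are
\begin{align}
\delta_t=r_t-\tau K_{\theta_0}(s_t)+\gamma V_{\theta_0}(s_{t+1})-V_{\theta_0}(s_t),
\qquad
\Delta_t=\sum_{d=0}^{n-1}\gamma^d\delta_{t+d}.
\end{align}
The $n$-step soft $Q$-learning target is
\begin{align}
y_t=V_{\theta_0}(s_t)+\tau K_{\theta_0}(s_t)+\Delta_t, \label{eq:target}
\end{align}
which for $n=1$ is the familiar $r_t+\gamma V_{\theta_0}(s_{t+1})$.
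With the data and the targets held fixed, the expected gradient of the regression loss is
\begin{align}
g_Q=\Ea{\grad\half\big(\Qth(s_t,a_t)-y_t\big)^2}. \label{eq:gq}
\end{align}

\subsection{Policy Gradients}

An $n$-step actor-critic method ascends a policy gradient $g_\pi$ and descends a value error gradient $g_V$, given by
\begin{align}
g_\pi&=\Ea{\Delta_t\,\grad\log\pith(a_t\mid s_t)-\tau\grad\Kth(s_t)}, \label{eq:gpi}\\
g_V&=\Ea{\grad\half\big(\Vth(s_t)-\hat V_t\big)^2},
\qquad\text{where }\hat V_t=V_{\theta_0}(s_t)+\Delta_t. \label{eq:gv}
\end{align}
We assume that $\Delta_t$ and the terms inside \Cref{eq:gq,eq:gpi,eq:gv} are integrable.
For infinite action sets, we also make the assumption of \Cref{sec:bandit} about differentiating under the integral sign, at each state and with $y_t$ as the reward.

\section{Soft \titleQ-Learning Gradient Equals Actor-Critic Gradient}\label{sec:main}

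We now prove the theorem of \citet{schulman2017}: in the setting of \Cref{sec:mdp},
\begin{align}
\boxed{\,g_Q=-\tau g_\pi+g_V.\,} \label{eq:main}
\end{align}

Condition on $(t,s_t)$, and write $\E_t$ for the conditional expectation.
Consider the bandit with action values $\qth=\Qth(s_t,\cdot)$ and reference distribution $\piref(\cdot\mid s_t)$, whose reward for action $a$ is distributed as $y_t$ given $a_t=a$.
This reward distribution involves $\theta_0$ but not $\theta$, so \Cref{sec:bandit} applies.
Here $\vth=\Vth(s_t)$, and by \Cref{eq:eta,eq:target},
\begin{align}
\etath=V_{\theta_0}(s_t)
+\Eb{t}{\frac{\pith(a_t\mid s_t)}{\pi_{\theta_0}(a_t\mid s_t)}\,\Delta_t}
-\tau\big(\Kth(s_t)-K_{\theta_0}(s_t)\big).
\end{align}
At $\theta=\theta_0$ we read off
\begin{align}
\etath=\E_t\big[\hat V_t\big],
\qquad
\grad\etath=\Eb{t}{\Delta_t\,\grad\log\pith(a_t\mid s_t)}-\tau\grad\Kth(s_t).
\end{align}
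With these values, \Cref{eq:bandit} becomes
\begin{align}
&\Eb{t}{\grad\half\big(\Qth(s_t,a_t)-y_t\big)^2}\nonumber\\
&\qquad=\E_t\Big[
\underbrace{-\tau\Delta_t\,\grad\log\pith(a_t\mid s_t)+\tau^2\grad\Kth(s_t)}_{\text{actor}}
+\underbrace{\grad\half\big(\Vth(s_t)-\hat V_t\big)^2}_{\text{critic}}
\Big]. \label{eq:state}
\end{align}
Averaging over $(t,s_t)$ gives \Cref{eq:main} and completes the proof. \hfill$\square$

\medskip
The proof never used the formula for $\Delta_t$, so it applies equally to TD($\lambda$) advantage estimates.
The same freedom lets us drop, for infinite action sets, the assumption about differentiating the expected reward.
Run the proof with $\Delta_t$ replaced by $0$.
The bandit's reward is then constant, so that assumption follows from the one on the integral defining $\Vth$.
Now restore $\Delta_t$ in \Cref{eq:state} by adding the expectation of the pointwise identity
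\[
-\Delta_t\grad\Qth=-\tau\Delta_t\grad\log\pith-\Delta_t\grad\Vth .
\]
Thus only the integrals defining $\Vth$ and $\Kth$ need to be differentiated under the integral sign, and the original proof needs both of these too.

\section{Related Work}\label{sec:related}

Four lines of work are close to this one.
\begin{itemize}
\item
\Cref{eq:bandit,eq:main} are due to \citet{schulman2017}.
\citet{odonoghue2017} had earlier related actor-critic updates to action-value fitting, and \citet{nachum2017} related the two through path consistency.
Later treatments of the equivalence include \citet[Section 4.3]{levine2018} and \citet[Appendix E.2]{cai2019}.
Our starting point, \Cref{eq:start}, is the standard relation $\vth=\E_{\pith}[\qth]-\tau\Kth$, which \citet{schulman2017} also use.
Their proof needs two further identities,
\[
\Eb{\pith}{\grad\log\pith}=0
\qquad\text{and}\qquad
\grad\Kth=\Eb{\pith}{\log(\pith/\piref)\,\grad\log\pith}.
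\]
Neither is an input here, and both follow from \Cref{eq:bandit}.
For the first, compare the constant rewards $0$ and $1$.
For the second, take the constant reward $v_{\theta_0}$.

\item
\citet{richemond2017} give a short variational argument for the equivalence, based on the Donsker--Varadhan formula.
It shows that the two methods have the same solution when trained to optimality.
It does not give \Cref{eq:main}, which compares their updates at an arbitrary parameter of an arbitrary function approximator.

\item
Work on generative flow networks and on language model fine-tuning shows that a squared error between log-probabilities has the same on-policy gradient as a KL objective \citep{whitammer2023,tang2025,deleu2025}.
The brief derivation in \citet[Appendix C]{deleu2025} is representative.
It takes as known the score-function gradient of the KL-regularized objective, with an arbitrary baseline, and matches it with the policy part of the regression gradient.
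That known formula contains the two identities displayed above.

\item
The function that we differentiate is also known.
For bounded deterministic rewards, the left side of \Cref{eq:key} is, up to an additive constant, $\tau$ times the unnormalized KL divergence \citep{zhu1995,minka2005} between $\piref e^{\qth/\tau}$ and $\piref e^{r/\tau}$.
\Cref{eq:key} is a form of the standard splitting of that divergence into a total mass part and a normalized part.
\citet{zhang2025} use unnormalized divergences to regularize policy gradients.
Closest in technique, \citet{fawkes2026} convert a loss on log-probabilities into an $f$-divergence by taking an antiderivative, and for the squared loss theirs agrees with ours after a change of variable, up to affine normalization.
They state this correspondence for normalized models.
The step taken here, which we have not seen elsewhere, is to apply the antiderivative to the unnormalized weights $e^{\qth/\tau}$ and differentiate the splitting.
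The varying total mass then supplies the critic's gradient along with the actor's.
\end{itemize}

\section{Conclusion}

The equivalence between soft $Q$-learning and policy gradients is the derivative of \Cref{eq:key}.
One side of that equation evaluates $e^{x/\tau}(x-z-\tau)$ at the action values and their targets, and the other evaluates it at the state value and the regularized return.
Differentiating the first side gives the $Q$-learning gradient.
On the second side, the derivative in $x$ gives the critic's gradient and the derivative in $z$ gives the actor's.

\end{document}
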